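# Converses to Contractibility and Uniform Expansion for Pairwise Choice Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Ragain and Ugander proved that their Pairwise Choice Markov Chain (PCMC) model is contractible, and hence satisfies Yellott's axiom of uniform expansion. We strengthen both results to characterizations. First, PCMC is the *only* rule for turning positive pairwise rates into choice probabilities that is contractible in a stronger sense, that of lumping. No continuity or other axiom is needed. Second, a PCMC model is a random utility model (RUM) under every uniform expansion if and only if it satisfies Luce's choice axiom. If it is a RUM with $k$ copies of each alternative, then a single Multinomial Logit model predicts each choice probability on every set $S$ to within $50|S|^2/k$, and the order $1/k$ is optimal. Finally, for each fixed $k\ge1$, deciding whether the $k$-fold expansion is a RUM is coNP-hard. The question of which rate matrices give RUMs, posed when the model was introduced, thus has an explicit answer when copies are unrestricted, and no efficiently verifiable answer without copies unless NP = coNP.

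## 1 Introduction

A discrete choice model on a finite universe $U$ specifies the probability $p_{iS}$ of choosing $i$ from each $S\subseteq U$. We write $p_{ij}$ for $p_{i\{i,j\}}$. Luce's choice axiom [11] requires
$$p_{iS}=p_{iT}\sum_{j\in T}p_{jS}\qquad(i\in T\subseteq S).$$
Its positive solutions are the Multinomial Logit (MNL) models $p_{iS}=\gamma_i/\gamma(S)$, where $\gamma(S)=\sum_{j\in S}\gamma_j$. A *random utility model* (RUM) draws a ranking of $U$ and chooses the best available alternative. Every RUM is *regular*: enlarging $S$ never increases $p_{iS}$.

Yellott's axiom of *uniform expansion* asks that replacing every alternative by $k$ copies leave the probability of each type unchanged. Yellott showed that it forces Luce's axiom in Thurstonian models with independent utilities [18].

Ragain and Ugander [14] introduced the PCMC model, in which the choice from $S$ follows the stationary distribution of a Markov chain on $S$. Their main result is *contractibility*: if the rates between blocks of a partition depend only on the blocks, then the rates inside blocks do not affect the block probabilities. Uniform expansion follows. They also gave PCMC models that are not RUMs, and asked for necessary and sufficient conditions on the rates for the model to be a RUM.

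**The present work.** We determine how much these two properties imply.

* *Contractibility.* PCMC respects every lumping of the rate matrix, and no other rule on positive rates does. A rule that respects lumpings up to error $\varepsilon$ is within $\varepsilon$ of PCMC (Proposition 3). The original, weaker form of contractibility does not determine the rule (Proposition 4).
* *Uniform expansion.* All expansions of a PCMC model are RUMs exactly when Luce's axiom holds. This is an analogue of Yellott's theorem that allows arbitrarily dependent utilities. With only $k$ copies the model must be within $O(|S|^2/k)$ of an MNL model, with a constant independent of the rates and of $|U|$. The order in $k$ is sharp (Propositions 5–7).
* *Recognition.* Whether all expansions are RUMs can be checked with $O(|U|^3)$ arithmetic operations. For any fixed number of copies, including one, the question is coNP-hard (Proposition 8).

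Lhéritier [10] carried contractibility and uniform expansion over to a neural parameterization of PCMC. Valkanova [16, Theorem 3] showed, in a broader class of Markov choice models, that the reversible models with positive rates give exactly the MNL models. Here reversibility is a conclusion, derived from random utility.

That stationary distributions respect lumping is classical [8]; our contribution is the converse. The stationary distribution has been characterized as a ranking method by systems of several axioms [1, 13, 15, 17]. The closest is the five-axiom theorem of Wąs and Skibski [17], whose proof also lifts a graph to a larger one. We use a single merging axiom, different from theirs, and prescribe no values on special graphs.

## 2 The PCMC model

A *rate matrix* $Q$ on $U$ has off-diagonal entries $q_{ij}\ge0$ with $q_{ij}+q_{ji}>0$, and zero row sums. It is *positive* if all off-diagonal entries are positive. The continuous time chain on $S$ with rates $q_{ij}$ has a unique stationary distribution, which defines $(p_{iS})_{i\in S}$ [14, Proposition 1]. In particular $p_{ij}=q_{ji}/(q_{ij}+q_{ji})$. We identify $Q$ with its choice model.

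A partition into blocks $A_i$ is *contractible* if $q_{ab}=\lambda_{ij}$ whenever $a\in A_i$, $b\in A_j$ and $i\ne j$.

**Definition 1 (Expansion).** The $k$-fold expansion $Q^{(k)}$ has $k$ copies of each $i\in U$. The rate from a copy of $i$ to a copy of $j\ne i$ is $q_{ij}$. The rate between two copies of $i$ is a positive constant.

Consider a set with $x_i$ copies of each $i$, and let $\pi_i(x)$ be the probability of choosing some copy of $i$. Summing the balance equations over copies, as in [14, Proposition 3], shows that
$$\pi(x)\text{ is stationary for the rates }x_jq_{ij}\text{ on }\{i:x_i>0\}.\tag{1}$$
This holds whatever the rates among copies are. In $Q^{(k)}$ each copy is chosen with probability $\pi_i(x)/x_i$ by symmetry, so the constants in Definition 1 do not matter.

### 2.1 Luce's axiom from triangles

**Definition 2 (Defect).** The defect of $Q$ is
$$\delta(Q)=\max_{a,b,c\text{ distinct}}|p_{ab}p_{bc}p_{ca}-p_{ba}p_{cb}p_{ac}|,$$
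with $\delta(Q)=0$ if $|U|<3$.

The next statement combines Luce's product rule with Kolmogorov's criterion, and is essentially known [4, 11, 16]. We include a proof to cover zero rates.

**Proposition 1.** *$Q$ satisfies Luce's axiom if and only if $\delta(Q)=0$. In that case every $Q^{(k)}$ is a RUM.*

*Proof.* The axiom gives $p_{aS}p_{ba}=p_{bS}p_{ab}$ for $a,b\in S$. Applying this around a triple $S$, starting from an $a$ with $p_{aS}>0$, gives $\delta(Q)=0$.

Conversely, suppose $q_{ab}q_{bc}q_{ca}=q_{ba}q_{cb}q_{ac}$ on all triples. Then $q_{ac}q_{cb}>0$ implies $q_{ab}>0$. So $U$ splits into ordered tiers, with $q_{ab}>0$ exactly when $b$ lies in the tier of $a$ or a better one.

In each tier fix an element $o$, and put $\gamma_o=1$ and $\gamma_a=q_{oa}/q_{ao}$. Then $\gamma_aq_{ab}=\gamma_bq_{ba}$ within tiers. Hence the model chooses from the best available tier in proportion to $\gamma$, and so satisfies the axiom. It is a RUM: rank the tiers in order, and rank within tiers by independent exponential clocks of rates $\gamma_a$. Finally, $\delta(Q)=0$ implies $\delta(Q^{(k)})=0$. ∎

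### 2.2 A two-layer family

By the theorem of Block, Marschak and Falmagne [3, 5], a choice model is a RUM if and only if
$$b(i,S):=\sum_{S\subseteq T\subseteq U}(-1)^{|T\setminus S|}p_{iT}\ \ge0\qquad\text{for all }i\in S\subseteq U.$$
We compute these numbers for a family that supplies both of our lower bounds.

Split $U$ into *sources* $X$ and *targets* $Z$. Take weights $w_j\ge1$, with $w_j=1$ on $Z$, and set
$$q_{ij}=w_j(1+a_{ij}),$$
where $a_{ij}>-1$ and $a_{ij}=0$ unless $i\in X$ and $j\in Z$. Expansions of such models have the same form, with copies inheriting $w$ and $a$.

For a set $S$ and a source $u$, define $\psi(t)=t/(e^t-1)$ and
$$K_S(t)=e^{-tw(S)}\prod_{j\notin S}(1-e^{-tw_j}),\qquad
I_u(t)=\int_0^1\prod_{j\in Z\cap S}e^{-tsa_{uj}}\prod_{j\in Z\setminus S}\frac{1-e^{-t(1+sa_{uj})}}{1-e^{-t}}\,ds.$$
By continuity, $I_u(0)=\int_0^1\prod_{j\in Z\setminus S}(1+sa_{uj})\,ds$. Let $a_u^\pm=\sum_j\max(\pm a_{uj},0)$.

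**Proposition 2.** *For a source $u\in S$ we have $b(u,S)\ge0$. For a target $z\in S$ we have $b(z,S)=\int_0^\infty K_S(t)\,\Gamma(t)\,dt$, where*
$$\Gamma(t)=1+\sum_{u\in X\cap S}a_{uz}\,w_ut\,I_u(t)-\sum_{u\in X\setminus S}a_{uz}\,\psi(w_ut)\,I_u(t).\tag{2}$$
*Moreover,*
$$e^{-ta_u^+}I_u(0)\le I_u(t)\le e^{ta_u^-}I_u(0),\qquad e^{-t}\le\psi(t)\le e^{-t/2}.\tag{3}$$

*Proof.* Put $L_u(T)=\sum_{j\in T}w_j(1+a_{uj})$. The balance equations on $T$, at a source $u$ and at a target $z$, give
$$p_{uT}=\frac{w_u}{L_u(T)},\qquad p_{zT}=\frac1{w(T)}+\sum_{u\in X\cap T}\frac{a_{uz}w_u}{w(T)L_u(T)}.$$
Substitute $1/L=\int_0^\infty e^{-tL}dt$ and
$$\frac1{w(T)L_u(T)}=\int_0^\infty\!\!\int_0^1t\exp\Big(-t\sum_{j\in T}w_j(1+sa_{uj})\Big)ds\,dt.$$
The alternating sum over $T\supseteq S$ turns a product $\prod_{j\in T}y_j$ into $\prod_{j\in S}y_j\prod_{j\notin S}(1-y_j)$. This gives $b(u,S)\ge0$. If the sum is restricted to sets containing a given $u\notin S$, the factor $1-y_u$ becomes $-y_u$. This gives (2).

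The bounds on $I_u$ follow factor by factor from $(1-e^{-ct})/c=\int_0^te^{-c\tau}d\tau$. The bounds on $\psi$ follow from $1-e^{-t}\le t\le2\sinh(t/2)$. ∎

## 3 Properties

We first show that a strong form of contractibility singles out PCMC among all rules. We then show that, within PCMC, random utility under uniform expansion singles out Luce's axiom.

### 3.1 Contractibility

A *rule* $\Phi$ assigns to every positive rate matrix, on every finite set, a probability distribution on that set. The PCMC rule assigns to $Q$ its stationary distribution $\pi_Q$.

**Definition 3 (Strong contractibility).** A surjection $\varphi:U\to\tilde U$ *lumps* $Q$ to $\tilde Q$ if
$$\sum_{b:\,\varphi(b)=j}q_{ab}=\tilde q_{\varphi(a)j}\qquad\text{for all }a\in U\text{ and }j\ne\varphi(a).$$
A rule is *strongly contractible* if in every such case $\Phi(\tilde Q)$ equals $\varphi_*\Phi(Q)$, the image of $\Phi(Q)$ under $\varphi$. It is *contractible* if this holds whenever the fibers of $\varphi$ form a contractible partition.

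A contractible partition gives a lumping with $\tilde q_{ij}=|A_j|\lambda_{ij}$. The proof of [14, Proposition 3] shows that the PCMC rule is contractible in this sense.

**Proposition 3.** *The PCMC rule is the unique strongly contractible rule. More generally, if $\|\Phi(\tilde Q)-\varphi_*\Phi(Q)\|_1\le\varepsilon$ for every lumping, then $\|\Phi(Q)-\pi_Q\|_1\le\varepsilon$ for every positive $Q$.*

The proof runs many copies of the chain, coupled so that their empirical distribution can never move far from $\pi_Q$. The coupling uses systematic sampling [12], in the spirit of array methods for simulating Markov chains [9].

*Proof.* If $V$ is the 0–1 matrix of a lumping $\varphi$, then $QV=V\tilde Q$. So $\pi_QV$ is stationary for $\tilde Q$, and PCMC is strongly contractible.

For the converse, fix a positive $Q$ on $n\ge2$ alternatives and a number $\eta>0$. Write $\pi=\pi_Q$. For $\omega\in U^M$, let $\nu_\omega$ be the empirical distribution of its coordinates, and set
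$$\Omega=\{\omega\in U^M:\|\nu_\omega-\pi\|_1\le\eta\}.$$
For large $M$ we construct a positive rate matrix $R$ on $\Omega$ such that *every* coordinate map $\varphi_m(\omega)=\omega_m$ lumps $R$ to $Q$.

Choose $c$ so large that the stochastic matrix $P=I+Q/c$ has all entries at least some $\beta>0$. Then $\|vP\|_1\le(1-\beta)\|v\|_1$ for every row vector $v$ with zero sum. Take $M$ so large that $\Omega\ne\emptyset$, $1/M\le\beta$ and $(n^2+4)/M\le\beta\eta$.

By symmetry, all coordinates of a uniform element of $\Omega$ have the same law $\bar\nu$. With $\tau=1/M$, the matrix
$$P'_{ij}=\frac{P_{ij}-\tau\bar\nu_j}{1-\tau}$$
is stochastic, and $\|\nu P'-\nu P\|_1\le4/M$ for every distribution $\nu$.

Define a random step $\omega\mapsto\omega'$ as follows. For each $i$ occurring $N_i\ge1$ times in $\omega$, divide $[0,1)$ into intervals of lengths $P'_{ij}$, $j\in U$. Draw $\xi$ uniformly from $[0,1)$, and give the coordinates equal to $i$ the points $\xi+r/N_i \bmod 1$, for $0\le r<N_i$. Move each coordinate to the $j$ whose interval contains its point.

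Each coordinate then moves according to $P'$. The number of moves from $i$ to $j$ is always within 1 of $N_iP'_{ij}$. Thus for $\omega\in\Omega$, with certainty,
$$\|\nu_{\omega'}-\pi\|_1\le\frac{n^2}M+\frac4M+(1-\beta)\eta\le\eta.$$
So the step stays in $\Omega$.

Let $H$ be the kernel that takes this step with probability $1-\tau$, and otherwise jumps to a uniform element of $\Omega$. All entries of $H$ are positive. From any $\omega$, coordinate $m$ moves to $j$ with probability exactly $P_{\omega_mj}$. Hence each $\varphi_m$ is onto and lumps $R=c(H-I)$ to $Q$.

By hypothesis, $\Phi(Q)$ is within $\varepsilon$ of each $(\varphi_m)_*\Phi(R)$. It is therefore within $\varepsilon$ of their average
$$\frac1M\sum_{m=1}^M(\varphi_m)_*\Phi(R)=\sum_{\omega\in\Omega}\Phi(R)(\omega)\,\nu_\omega.$$
Whatever $\Phi(R)$ is, this average is within $\eta$ of $\pi$. Letting $\eta\to0$ completes the proof. ∎

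The passage to strong contractibility cannot be omitted.

**Proposition 4.** *There is a contractible rule other than PCMC.*

*Proof.* Call a positive $Q$ *tripartite* if $U$ has a partition into nonempty parts $B_1,B_2,B_3$ with $q_{ab}=c_{ij}s_b$ for $a\in B_i$, $b\in B_j$, $i\ne j$. Here we require $s_b>0$, and $c_{il}\ne c_{jl}$ for distinct $i,j,l$.

Suppose the rows of a set $A$ agree on all columns outside $A$. If $A$ meets two parts, it must contain the third. Repeating this argument gives $A=U$. So every proper such set lies inside one part. In particular the three parts are unique, and every contractible partition with at least two blocks refines them.

For tripartite $Q$ put $\Phi(Q)(a)=\pi_Q(a)/(3\pi_Q(B_i))$ for $a\in B_i$. Otherwise put $\Phi(Q)=\pi_Q$.

Consider a contraction with at least two blocks. If $Q$ is tripartite, then so is $\tilde Q$, by summing $s$ over blocks. If $\tilde Q$ is tripartite, then so is $Q$, by dividing $s$ by the block sizes. The parts correspond, so $\Phi$ inherits contractibility from PCMC. On a generic three-element $Q$, the distribution $\Phi(Q)$ is uniform and $\pi_Q$ is not. ∎

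### 3.2 Uniform expansion

Expansion leaves the probabilities of types unchanged, but it creates new choice sets that a random ranking must also explain. Just $k+1$ of these sets, together with regularity, are enough to bound the defect.

**Proposition 5.** *If $Q^{(k)}$ is a RUM, then $\delta(Q)\le\sqrt{12}/k$.*

We add copies of one alternative and take repeated differences of a choice probability. Random utility makes these differences nonnegative. The Markov structure makes them obey a recurrence that forces a change of sign, as in Sturm's comparison theorem, unless the defect is small.

*Proof.* **Step 1: labeling a triple.** Take a triple with nonzero defect, labeled so that
$$F:=q_{12}q_{23}q_{31}>B:=q_{21}q_{32}q_{13}.$$
Since $F>0$, the chain on the triple is irreducible, and all three choice probabilities are positive. By regularity all pairwise probabilities on the triple are positive, and hence so are all six rates. Put
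$$\rho_1=\frac{q_{31}}{q_{21}},\qquad\rho_2=\frac{q_{12}}{q_{32}},\qquad\rho_3=\frac{q_{23}}{q_{13}},\qquad\rho_1\rho_2\rho_3=\frac FB=:r^3>1.$$
Some $\rho_j$ is at least $r$ and some is at most $r$. We may therefore rotate the labels so that $\rho_1\ge r\ge\rho_2$. With $\eta=1-B/F$, this gives
$$\rho_1\rho_3>1,\qquad1-1/\rho_1\ge1-1/r\ge\eta/3.\tag{4}$$
The defect of the triple equals $\eta\,p_{21}p_{32}p_{13}$.

**Step 2: a formula.** Solving (1) gives $\pi_i(x)\propto x_iT_i$, where
$$\begin{aligned}
T_1&=x_1q_{21}q_{31}+x_2q_{21}q_{32}+x_3q_{23}q_{31},\\
T_2&=x_1q_{12}q_{31}+x_2q_{12}q_{32}+x_3q_{13}q_{32}=\big(q_{12}T_1-x_3(F-B)\big)/q_{21},\\
T_3&=x_1q_{13}q_{21}+x_2q_{12}q_{23}+x_3q_{13}q_{23}=\big(q_{13}T_1+x_2(F-B)\big)/q_{31}.
\end{aligned}$$
Therefore
$$\frac{x_1}{\pi_1(x)}=x_1+\frac{q_{12}}{q_{21}}x_2+\frac{q_{13}}{q_{31}}x_3-(F-B)\Big(\frac1{q_{21}}-\frac1{q_{31}}\Big)\frac{x_2x_3}{T_1},$$
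which also holds at $x_3=0$. For $y=0,\dots,k$ let $g(y)=\frac{q_{13}}{kq_{31}}\pi_1(k,k,y)$. The last display becomes
$$\frac1{g(y)}=y+\lambda-\frac{\kappa y}{y+\mu},\tag{5}$$
where
$$\lambda=k\Big(\frac{q_{31}}{q_{13}}+\frac{q_{12}q_{31}}{q_{21}q_{13}}\Big),\qquad
\mu=k\Big(\frac{q_{21}}{q_{23}}+\frac{q_{21}q_{32}}{q_{23}q_{31}}\Big),\qquad
\kappa=\lambda\,p_{21}\,\eta\,(1-1/\rho_1).$$
The two terms of $\lambda$ are $\rho_1\rho_3$ and $\rho_1r^3$ times the corresponding terms of $\mu$. Also $\lambda\ge kq_{31}/q_{13}$. Using (4),
$$\mu\le\lambda,\qquad\kappa\ge\lambda p_{21}\eta^2/3,\qquad\frac\lambda{k+\lambda}\ge p_{13}.\tag{6}$$

**Step 3: random utility.** Write $D_mf=\sum_{y=0}^m(-1)^y\binom myf(y)$ and $G_m=D_mg$. Consider a random ranking representing $Q^{(k)}$. Let $E$ be the event that the best of the $2k$ copies of 1 and 2 is a copy of 1.

For any given $y$ copies of 3, $\pi_1(k,k,y)$ is the probability that $E$ occurs and none of them is ranked above that best copy. By inclusion–exclusion, $G_m$ is a fixed positive multiple of the probability that $E$ occurs and the first $m$ copies of 3 are all ranked above it. Hence
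$$1/\lambda=G_0\ge G_1\ge\dots\ge G_k\ge0.\tag{7}$$

**Step 4: the recurrence.** Let $h(y)=yg(y)/(y+\mu)$ and $J_m=-D_mh$, so that $J_0=0$. We have $(y+\mu)h=yg$, and (5) gives $(y+\lambda)g-\kappa h=1$. Apply $D_m$ to both identities, using $D_m(yf)=m(D_mf-D_{m-1}f)$. For $1\le m\le k$ we obtain
$$(m+\lambda)G_m=mG_{m-1}-\kappa J_m,\qquad(m+\mu)J_m=mJ_{m-1}+m(G_{m-1}-G_m).$$
The second equation and (7) give $J_m\ge0$. The first then gives $G_{m-1}-G_m\ge\lambda G_{m-1}/(m+\lambda)$. Since $\mu\le\lambda$,
$$(m+\lambda)J_m\ge mJ_{m-1}+\frac{m\lambda}{m+\lambda}G_{m-1}.$$

Let $u_m$ and $v_m$ be $G_m$ and $J_m$ multiplied by $\prod_{j=1}^m(1+\lambda/j)$. Both are nonnegative, and
$$u_m=u_{m-1}-\frac\kappa{m+\lambda}v_m,\qquad v_m\ge v_{m-1}+\frac\lambda{m+\lambda}u_{m-1}.$$
So $u_m$ is nonincreasing, and
$$u_m\le u_{m-1}-\zeta\sum_{j<m}u_j,\qquad\zeta=\frac{\kappa\lambda}{(k+\lambda)^2}.$$
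Put $l=\lfloor k/2\rfloor$ and $\Sigma=u_0+\dots+u_l>0$. Summing over $l<m\le k$ gives
$$0\le u_k\le u_l-\zeta(k-l)\Sigma\le\Big(\frac1{l+1}-\zeta(k-l)\Big)\Sigma.$$
Since $(l+1)(k-l)\ge k^2/4$, we get $\zeta k^2\le4$. By (6), $k^2\eta^2p_{21}p_{13}^2\le12$. The defect of the triple therefore satisfies
$$\eta\,p_{21}p_{32}p_{13}\le\eta\sqrt{p_{21}}\,p_{13}\le\sqrt{12}/k.\qquad∎$$

We can now state the main result on uniform expansion.

**Proposition 6.** *Let $Q$ be any rate matrix.*

*(a) Every expansion $Q^{(k)}$ is a RUM if and only if $Q$ satisfies Luce's axiom, and this holds if and only if $q_{ab}q_{bc}q_{ca}=q_{ba}q_{cb}q_{ac}$ for all distinct $a,b,c$.*

*(b) If $Q^{(k)}$ is a RUM for a given $k$, then there are weights $\gamma_i>0$ such that*
$$\Big|p_{iS}-\frac{\gamma_i}{\gamma(S)}\Big|\le\frac{50|S|^2}k\qquad\text{for all }i\in S\subseteq U.$$

*(c) The conclusion of (b) also holds if $Q$ is the matrix of between-block rates of a contractible partition of some PCMC model that is a RUM, and every block has at least $k$ elements. The rates inside blocks may be arbitrary.*

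*Proof.* Part (a) follows from Propositions 1 and 5.

For (b), let $d=|S|-1$ and define
$$f(z_1,\dots,z_d)=\Big(1+\sum_j(1/z_j-1)\Big)^{-1},$$
extended continuously by $0$ when some $z_j=0$. Since $f\le z_j$, we have $0\le\partial_jf=f^2/z_j^2\le1$.

We use two estimates proved in the Supplemental Materials. Proposition 9 shows that $p_{iS}$ is within $\binom d2/k$ of $f((p_{ij})_{j\in S\setminus i})$. Proposition 10, applied with $\delta=4/k>\delta(Q)$, gives $\gamma$ such that every $p_{ij}$ is within $200/k$ of $\gamma_i/(\gamma_i+\gamma_j)$. At these latter arguments $f$ equals $\gamma_i/\gamma(S)$. The total error is at most
$$\frac{200d+\binom d2}k\le\frac{50(d+1)^2}k.$$

For (c), keep $k$ elements of each block. In the random ranking, relabel the elements of each block by an independent uniform permutation. By (1), each of the $x_i$ available elements of block $i$ is now chosen with probability $\pi_i(x)/x_i$. So $Q^{(k)}$ is a RUM, and (b) applies. ∎

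For example, the rock-paper-scissors model of [14] with win probability $\alpha$ was shown there not to be a RUM when $\alpha>2/3$. Its defect is $\alpha^3-(1-\alpha)^3\ge\frac34(2\alpha-1)$. So for *every* $\alpha>1/2$, its expansion is not a RUM once $k\ge5/(2\alpha-1)$.

The order $1/k$ is optimal in Propositions 5 and 6, already for three alternatives.

**Proposition 7.** *For every $k\ge1$ there is a $Q$ on three alternatives such that $Q^{(k)}$ is a RUM, $\delta(Q)\ge1/(20k)$, and every MNL model misses some pairwise probability by at least $1/(60k)$.*

*Proof.* Let $q_{13}=1+\varepsilon$ with $\varepsilon=1/(2k)$, and let all other rates be 1. Then $Q^{(k)}$ is a two-layer model with unit weights, whose targets are the copies of 3. By (2) and (3),
$$\Gamma(t)\ge1-k\varepsilon(1+\varepsilon)^k\ge1-\sqrt e/2>0.$$
So $Q^{(k)}$ is a RUM. The defect is $\varepsilon/(8+4\varepsilon)=1/(16k+4)$. The defect of a triple vanishes for MNL models and is 1-Lipschitz in each of its three pairwise probabilities, which gives the last claim. ∎

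## 4 Recognizing random utility

Proposition 6(a) tests all expansions at once by inspecting triples. A fixed number of copies behaves very differently. The case $k=1$ below concerns exactly the question asked in [14].

**Proposition 8.** *For each fixed $k\ge1$, it is coNP-hard to decide, given a positive rational $Q$, whether $Q^{(k)}$ is a RUM.*

*Proof.* Given a graph $(V,E)$ with $m$ edges and an integer $1\le\ell\le m$, it is NP-complete to decide whether the maximum cut size $\ell^*$ is at least $\ell$ [6]. We build a two-layer $Q$ such that $Q^{(k)}$ is a RUM exactly when $\ell^*<\ell$. Implied constants depend only on $k$.

**Construction.** The targets are the vertices and one further alternative $z$. The sources are the $2m$ ordered pairs $(v,v')$ with $vv'\in E$, and two further alternatives $o$ and $h$. The expansion has $N=k(|V|+2m+3)$ alternatives.

Let $\varepsilon=c/N^2$ for a sufficiently small rational $c=c(k)>0$, and put
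$$\alpha=\frac1{8km},\qquad M_r=k\alpha\int_0^1s^r(1+s\alpha)^{k-1}ds,\qquad\theta=\frac{M_2}{2M_1}.$$
These numbers are rational, with $1/(24m)\le M_2\le M_0\le1/(4m)$ and $0<\theta\le1/2$. All weights are 1 except $w_h=\varepsilon^{-4}$. The entries of $a$ vanish except for
$$a_{(v,v'),v}=\varepsilon+\theta\varepsilon^2,\qquad a_{(v,v'),v'}=-\varepsilon+\theta\varepsilon^2,\qquad a_{(v,v'),z}=\alpha,\qquad a_{oz}=\alpha_0.$$
Here $\alpha_0\in[0,1]$ is a rational, found by bisection, such that $(1+\alpha_0)^k-1$ is within $\varepsilon^3$ of
$$1-2mM_0-M_2k^2\varepsilon^2(\ell-\tfrac12)\ \in[0,1].$$
The construction takes polynomial time.

In the expansion, every source has $a_u^-\le1/4$, $a_u^+\le3k$ and $I_u(0)\le8^k$. By Proposition 2, only the targets need to be checked.

**Copies of vertices.** Let $v\in S$ be a copy of a vertex. Sources with $a_{uv}\ne0$ have weight 1 and $|a_{uv}|\le2\varepsilon$. By (2) and (3),
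$$\Gamma(t)\ge1-2\varepsilon N8^k\max(1,t)e^{t/4}\ge1-8^{k+1}\varepsilon Ne^{t/2}.$$
For $t\ge\log(2N)$ we have $\frac12e^{-tw(S)}\le K_S(t)\le e^{-tw(S)}$, and $w(S)\ge1$. Splitting the integral at $\log(2N)$ therefore gives
$$\int_0^\infty e^{t/2}K_S(t)\,dt\le4\sqrt{2N}\int_0^\infty K_S(t)\,dt.$$
So $b(v,S)>0$ when $c$ is small.

**Copies of $z$.** Let $S$ contain a copy of $z$, again written $z$, and set $A(S)=\sum_ua_{uz}I_u(0)$. This depends only on which targets are absent from $S$. It is largest when the other $k-1$ copies of $z$ are absent, and we compute it in that case.

Let $n_v\in\{0,\dots,k\}$ count the absent copies of $v$. The $k$ copies of $o$ contribute $(1+\alpha_0)^k-1$. For an edge $vv'$, the terms of first order in $\varepsilon$ cancel between the two orientations. The edge contributes
$$k\alpha\int_0^1(1+s\alpha)^{k-1}\Big[2+2\theta\varepsilon^2s(n_v+n_{v'})+\varepsilon^2s^2\big((n_v-n_{v'})^2-n_v-n_{v'}\big)+O(\varepsilon^3)\Big]ds.$$
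By the choice of $\theta$, this equals $2M_0+M_2\varepsilon^2(n_v-n_{v'})^2+O(M_0\varepsilon^3)$.

The convex function $\sum_{vv'\in E}(n_v-n_{v'})^2$ is maximized on $\{0,k\}^V$, with maximum $k^2\ell^*$. Hence
$$\max_SA(S)=1+M_2k^2\varepsilon^2(\ell^*-\ell+\tfrac12)+O(\varepsilon^3).$$
The middle term has absolute value at least $\varepsilon^2/(48m)$. For small $c$, the error is at most half of that.

If $\ell^*<\ell$, then $A(S)\le1$ for every $S$. All $a_{uz}$ are nonnegative, and $\psi(t)I_u(t)\le I_u(0)$ by (3). So $\Gamma(t)\ge1-A(S)\ge0$, and $Q^{(k)}$ is a RUM.

If $\ell^*\ge\ell$, choose $S$ with $A(S)\ge1+\varepsilon^2/(96m)$ whose sources are exactly the copies of $h$. With $C=3k+1$, (2) and (3) give $\Gamma(t)\le1-A(S)e^{-Ct}$. All $d=N-|S|$ absent alternatives have weight 1, so the beta integral gives
$$\frac{\int_0^\infty e^{-Ct}K_S(t)\,dt}{\int_0^\infty K_S(t)\,dt}=\prod_{j=0}^d\frac{w(S)+j}{w(S)+j+C}\ge1-CN\varepsilon^4.$$
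For small $c$ we have $(1+\varepsilon^2/(96m))(1-CN\varepsilon^4)>1$. Thus $b(z,S)<0$, and $Q^{(k)}$ is not a RUM. ∎

In particular, unless NP = coNP, the matrices $Q$ that are RUMs cannot be characterized by any condition verifiable in polynomial time, even with the help of a polynomial-size certificate.

## 5 Conclusion

Strong contractibility determines the PCMC rule on positive rates. Within that model, random utility survives all uniform expansions only under Luce's axiom, and $k$ copies permit a largest defect of order exactly $1/k$. Recognizing random utility for any fixed $k$ is nevertheless coNP-hard.

Two quantitative questions remain. We have not determined the best dependence on $|S|$ in Proposition 6(b). We also do not know whether the recognition problem lies in coNP, since a single number $b(i,S)$ is a sum of exponentially many terms.

## References

[1] A. Altman and M. Tennenholtz. Ranking systems: the PageRank axioms. *ACM EC*, 2005.

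[2] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.

[4] S. Cerreia-Vioglio, P. O. Lindberg, F. Maccheroni, M. Marinacci and A. Rustichini. A canon of probabilistic rationality. *J. Economic Theory*, 2021.

[5] J.-C. Falmagne. A representation theorem for finite random scale systems. *J. Mathematical Psychology*, 1978.

[6] M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.

[7] A. Georgakopoulos and K. Tyros. The Bradley–Terry condition is $L_1$-testable. *Discrete Mathematics*, 2018.

[8] J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[9] P. L'Ecuyer, C. Lécot and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 2008.

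[10] A. Lhéritier. PCMC-Net: feature-based pairwise choice Markov chains. *ICLR*, 2020.

[11] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[12] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.

[13] I. Palacios-Huerta and O. Volij. The measurement of intellectual influence. *Econometrica*, 2004.

[14] S. Ragain and J. Ugander. Pairwise choice Markov chains. *NIPS*, 2016. arXiv:1603.02740.

[15] G. Slutzki and O. Volij. Scoring of web pages and tournaments: axiomatizations. *Social Choice and Welfare*, 2006.

[16] K. Valkanova. Markov stochastic choice. arXiv:2410.22001, 2024.

[17] T. Wąs and O. Skibski. An axiom system for feedback centralities. *IJCAI*, 2021. arXiv:2105.03146.

[18] J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Mathematical Psychology*, 1977.

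## Supplemental Materials

### A From pairs to larger sets

**Proposition 9.** *Suppose $Q^{(k)}$ is a RUM. Let $i\in S$, $d=|S|-1$ and $r_j=p_{ji}/p_{ij}\in[0,\infty]$. Then*
$$\Big|p_{iS}-\frac1{1+\sum_{j\in S\setminus i}r_j}\Big|\le\frac1k\binom d2.$$

*Proof.* If some $r_j=\infty$, both terms vanish by regularity. Otherwise fix one copy of $i$. In the random ranking, let $N$ count the other copies of $i$ below it, and let $Y_j$ be the fraction of copies of $j$ below it. Averaging over the selection of one copy of each $j\in S\setminus i$ gives $p_{iS}=\mathbb E\prod_jY_j$.

Now average over sets consisting of the fixed copy, $s$ further copies of $i$, and $t$ copies of $j$. By (1),
$$\mathbb E\left[\frac{\binom Ns}{\binom{k-1}s}\,\frac{\binom{kY_j}t}{\binom kt}\right]=\frac1{1+s+tr_j}\qquad(0\le s<k,\ 0\le t\le k).$$
These moments determine the law of each pair $(N,Y_j)$.

For comparison, let $V$ be uniform on $(0,1)$. Given $V$, take independent variables $N^*\sim\mathrm{Bin}(k-1,V)$ and $kY_j^*\sim\mathrm{Bin}(k,V^{r_j})$. The corresponding moments are $\mathbb EV^{s+tr_j}=1/(1+s+tr_j)$. So $(N^*,Y_j^*)$ has the law of $(N,Y_j)$ for each $j$. Also $\mathbb E\prod_jY_j^*=1/(1+\sum_jr_j)$.

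Put $m_j(N)=\mathbb E[Y_j\mid N]$ and $\sigma_j^2=\mathbb E(Y_j-m_j(N))^2$. Expand $\prod_jY_j$ around $(m_j(N))_j$. The linear term has mean zero. The pure second derivatives vanish, and the mixed ones are at most 1 on $[0,1]^d$. By Taylor's theorem and Cauchy–Schwarz,
$$\Big|\mathbb E\prod_jY_j-\mathbb E\prod_jm_j(N)\Big|\le\sum_{j<l}\sigma_j\sigma_l.$$
The same bound holds for the starred variables, with the same $\sigma_j$ and the same value of $\mathbb E\prod_jm_j$. It thus suffices to prove $\sigma_j^2\le1/(2k)$.

Write $r=r_j$. The case $r=0$ is trivial. For $r>0$,
$$\sigma_j^2=\mathbb E\operatorname{Var}(Y_j^*\mid V)+\mathbb E\operatorname{Var}(V^r\mid N^*).$$
The first term is at most $1/(4k)$.

For the second we use the Poincaré inequality for a variable $W\sim\mathrm{Beta}(\alpha,\beta)$, which expresses the spectral gap of the Jacobi operator [2, §2.7]:
$$\operatorname{Var}g(W)\le\frac{\mathbb E[W(1-W)g'(W)^2]}{\alpha+\beta}\qquad\text{for }g\in C^1[0,1].$$
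It extends to $g(v)=v^r$ by approximation with $(v+\epsilon)^r$. Given $N^*$, the variable $V$ is $\mathrm{Beta}(N^*+1,k-N^*)$. So the second term is at most
$$\frac{r^2\,\mathbb E[V^{2r-1}(1-V)]}{k+1}=\frac r{2(2r+1)(k+1)}\le\frac1{4k}.\qquad∎$$

### B From triangles to MNL weights

The last estimate is uniform in $|U|$. A related result, in which errors are averaged over pairs, appears in [7].

**Proposition 10.** *If $\delta(Q)<\delta$, then there are weights $\gamma_a>0$ with $|p_{ab}-\gamma_a/(\gamma_a+\gamma_b)|\le50\delta$ for all $a\ne b$.*

*Proof.* Equal weights suffice if $\delta\ge1/100$, so assume $\delta<1/100$. Perturb the pairwise probabilities by at most $\delta$, so that they lie in $(0,1)$ and still have defect at most $\delta$. We prove the bound $40\delta$ for the perturbed values.

Put $D(u,v)=uv+(1-u)(1-v)=\frac12+2(u-\frac12)(v-\frac12)$. For $u=p_{ab}$ and $v=p_{bc}$, the defect bound reads
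$$\Big|p_{ac}-\frac{uv}{D(u,v)}\Big|\le\frac\delta{D(u,v)}.\tag{8}$$
For probabilities $p^*_{ab}=\gamma_a/(\gamma_a+\gamma_b)$, the left side is zero. Write $\Delta_{ab}=|p_{ab}-p^*_{ab}|$ and $u^*=p^*_{ab}$. If $p^*_{bc}=v$, subtraction gives
$$\Delta_{ac}\le\frac\delta{D(u,v)}+\frac{v(1-v)}{D(u,v)D(u^*,v)}\,\Delta_{ab}.\tag{9}$$

Every nonempty $R\subseteq U$ contains an *anchor*, meaning an $a$ with $p_{ba}\le0.52$ for all other $b\in R$. To see this, take a vertex $a$ of maximum out-degree in the majority tournament on $R$, with ties broken arbitrarily. It reaches every other vertex in at most two steps, so (8) gives $p_{ab}\ge\frac12-2\delta$.

Starting from $R_1=U$, choose an anchor $a_t$ of $R_t$ and set
$$R_{t+1}=\{b\in R_t\setminus a_t:p_{ba_t}<1/4\},\qquad C_t=R_t\setminus R_{t+1},$$
until nothing remains. Join $a_t$ to the other members of $C_t$, and to $a_{t+1}$ if it exists. These edges form a tree, so we can choose $\gamma$ with $p^*=p$ on them. The weights $\gamma_{a_t}$ decrease in $t$, and $\gamma_b\le\frac{52}{48}\gamma_{a_s}$ for $b\in C_s$. Hence also $p^*_{ba_t}\le0.52$ for all $b\in R_t\setminus a_t$.

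We claim that $\Delta_{ba_t}\le12\delta$ for all $b\in R_t\setminus a_t$, and use downward induction on $t$. The error is zero if $b\in C_t$ or $b=a_{t+1}$. Otherwise apply (9) to the triple $(b,a_{t+1},a_t)$. There $u,u^*\le0.52$ and $v<1/4$, so both values of $D$ are at least $0.48$. Therefore
$$\Delta_{ba_t}\le\frac\delta{0.48}+\frac{3/16}{0.48^2}\cdot12\delta<12\delta.$$

Any remaining pair has the form $b\in R_t$, $c\in C_t$, with neither equal to $a_t$. Apply (9) to $(b,a_t,c)$. Now $v\in[0.48,0.75]$, and both values of $D$ are at least $\min(v,1-v)\ge1/4$. Since $v(1-v)/\min(v,1-v)^2\le3$, we get $\Delta_{bc}\le4\delta+3\cdot12\delta=40\delta$. ∎
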